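\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Bandit Convex Optimization:\\ Optimal Regret from Stochastic to Adversarial Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of bandit convex optimization on an interval depends on the distance $C$ between the loss sequence and a constant sequence. A single explicit algorithm, which knows neither $C$ nor the horizon $T$, has expected regret $O(\sqrt{T\log(2+C/\sqrt T)})$, and we prove a matching lower bound for every $C\in[0,T]$. The algorithm thus attains the optimal rate $\sqrt{T\log T}$ against arbitrary losses. It also attains the optimal rate $\sqrt T$ when the losses are stochastic, or are arbitrary but arrive in random order. It uses constant time and memory per round and tolerates noise of bounded variance. In dimension $n$ it uses $O(n^2)$ operations per round and has worst-case expected regret $O(n^{3/2}\sqrt T\log(2nT))$.
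\end{abstract}

\section{Introduction}

Bandit convex optimization is a repeated game on a convex body $\K\subset\reals^n$. An adversary fixes convex functions $f_1,\dots,f_T:\K\to[0,1]$. In round $t$, a randomized player selects $X_t\in\K$, pays $f_t(X_t)$, and learns only this number. Her \emph{regret} is the amount by which her total payment exceeds that of the best single point of $\K$.

\citet{BDKP} proved, non-constructively, that expected regret $O(\sqrt T\log T)$ is achievable when $\K=[0,1]$. Regret $\widetilde O(\sqrt T)$ was then obtained in every dimension \citep{BE}, and in polynomial time \citep{BEL}. The dimension dependence was lowered to $n^{5/2}$ by \citet{Lat} and to $n^{3/2}$ by \citet{BJLR} and \citet{mt}. Two recent papers are closest to this one. \citet{GG} showed that the minimax regret on an interval is $\Theta(\sqrt{T\log T})$ for adversarial losses and $\Theta(\sqrt T)$ for a fixed loss observed with noise.\footnote{We rely on the account of their results given by \citet{HZ}. For a fixed loss, the optimal optimization error $O(1/\sqrt T)$ was obtained by \citet{CRTA}.} \citet{HZ} gave an algorithm that uses $O(n^2)$ operations per round. At fixed confidence its regret is $O(n^{3/2}\sqrt T\log^{3/2}(enT))$, and $O(\sqrt T\log T)$ for fixed $n$.

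The worst-case order on an interval is therefore known. This does not tell us which loss sequences force the logarithm, or whether a player who guards against them must pay it on other sequences too. We address both questions. Let $\osc(h)=\sup h-\inf h$, and define the \emph{deviation} of the losses by
\[
C_T=\inf_{f}\sum_{t=1}^T\osc(f_t-f),
\]
where $f$ ranges over convex functions from $\K$ to $[0,1]$. Taking $f=0$ shows that $C_T\le T$.

\begin{theorem}[main result]\label{thm:main}
There is an explicit randomized strategy whose expected regret, for every $T$ and all convex $f_1,\dots,f_T:[0,1]\to[0,1]$, is
\[
O\left(\sqrt{T\log\big(2+C_T/\sqrt T\big)}\right).
\]
It is given neither $T$ nor $C_T$, stores $O(1)$ numbers, and performs $O(1)$ operations per round. Conversely, for every $T$ and $C\in[0,T]$, every strategy has expected regret $\Omega(\sqrt{T\log(2+C/\sqrt T)})$ on some sequence with $C_T\le C$.
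\end{theorem}

The two extreme rates in this theorem are those of \citet{GG}, and we do not claim them. What is new, to our knowledge, is the exact order at every intermediate deviation, and one strategy that attains all of these rates, including both extremes, at constant cost per round. The upper bound also holds with noisy feedback, and it implies regret $O(\sqrt T)$ for \emph{any} convex losses presented in random order (Corollary~\ref{cor:order}). For multi-armed bandits, guarantees that hold simultaneously for stochastic and adversarial losses go back to \citet{BS}, and $C_T$ is an analogue of the corruption level of \citet{LMP}.

The proof works in every dimension (Theorem~\ref{thm:general}). In the worst case it improves both of the bounds of \citet{HZ} by the square root of a logarithm, at the same arithmetic cost. Their guarantee is of a stronger type, since it holds with high probability against adaptive adversaries. Ours holds in expectation, as does that of \citet{BDKP}. We also use a separation oracle where they use a gauge oracle.

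The algorithm samples from an ellipsoid, which it moves and reshapes after each observation. Several ingredients are known. One-point gradient estimates come from \citet{FKM}, and curvature estimates with a log-determinant analysis appear in \citet{LG} and \citet{FHLM}. Discarding information once the regret has become negative is an idea of \citet{BEL}. \citet{HZ} use essentially our sampling distribution, as well as affine updates of the sampling map and an affine score that triggers restarts.

Our analysis rests on a one-round potential inequality that permits a changing learning rate. It bounds the regret by a quantity that the player observes: the weighted decrease in the log-volume of her ellipsoid. Convexity then gives a bound in the other direction. The ellipsoid can be much larger than the set of near-optimal points only when the player is incurring large regret or the losses are deviating, and these enter only through a logarithm. This is a self-bounding argument in the spirit of \citet{ZS} and \citet{ITH}, with volume in the role of entropy.

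Section~\ref{sec:setting} sets up the general model. Section~\ref{sec:tangent} proves the inequality for convex functions behind the potential. Section~\ref{sec:algo} presents and analyzes the algorithm, and Section~\ref{sec:disc} lists open problems. The lower bound is proved in Appendix~\ref{app:lower}.

\section{From Stochastic to Adversarial Regret}\label{sec:setting}

We use one model that covers both kinds of losses. Let $(\cH_t)$ be a filtration containing the history of the game, and write $\E_t=\E[\,\cdot\mid\cH_{t-1}]$. The convex loss $f_t:\K\to[0,1]$ is $\cH_{t-1}$-measurable, and the player's randomness in round $t$ is independent of $\cH_{t-1}$. She observes $f_t(X_t)+\xi_t$. Conditionally on $\cH_{t-1}$ and on her randomness in that round, $\xi_t$ has mean zero and variance at most one. We set
\[
R_T=\sup_{y\in\K}\E\sum_{t=1}^T\big(f_t(X_t)-f_t(y)\big),
\qquad
C_T=\inf_f\E\sum_{t=1}^T\osc(f_t-f),
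\]
with the infimum over deterministic convex $f:\K\to[0,1]$. The game of the introduction has deterministic losses and $\xi_t=0$. A fixed loss observed with noise has $C_T=0$.

Let $\omega_n$ be the volume of the Euclidean unit ball. We assume that $\K$ lies in this ball and that $\vol(\K)\ge D^{-n}\omega_n$. By John's theorem, an affine change of coordinates achieves $D\le n$. The player knows a point $x_0\in\K$ and has a separation oracle. Given $Y$, the oracle either reports that $Y\in\K$, or returns $\nu\ne0$ such that $\ip{\nu}{y-Y}\le0$ for all $y\in\K$. Arithmetic on reals, elementary functions and Gaussian draws have unit cost. From here on, $O(\cdot)$ hides only absolute constants.

\begin{theorem}\label{thm:general}
There is a strategy, not depending on $T$, $C_T$ or $D$, such that for every $T$,
\begin{equation}\label{eq:general}
R_T=O\left(n^{3/2}\sqrt{\kappa T\log\big(2nD+C_T/\sqrt T\big)}\right),
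\qquad \kappa=\min\{n,\log(eT)\}.
\end{equation}
It stores $O(n^2)$ numbers, and each round takes $O(n^2)$ operations and one oracle call.
\end{theorem}

The upper bound of Theorem~\ref{thm:main} is the case $n=1$, $D=2$. The lower bound transfers to any $\K$ by composing the losses with an affine map from $\K$ onto $[0,1]$. Hence \eqref{eq:general} has the optimal dependence on $T$ and $C_T$ in every fixed dimension. Appendix~\ref{app:order} derives the following consequence.

\begin{corollary}\label{cor:order}
If any $T$ convex functions from $[0,1]$ to $[0,1]$ are presented in uniformly random order, the same strategy has expected regret $O(\sqrt T)$.
\end{corollary}

\section{Leveraging Convexity: The Weighted Tangent Lemma}\label{sec:tangent}

A convex function lies above each of its tangents, and so above any weighted average of them. When the point of tangency has a smooth density, integration by parts expresses this average through function values, which the player can observe. We will choose the weights as a function of the comparator.

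We first fix the density. Let $\lambda=\frac13\sqrt{n/\kappa}$, so that $\frac13\le\lambda\le\frac13\sqrt n$. Define
\[
p(u)\propto(\lambda^2-\norm u^2)_+^{\,n+1},
\qquad
s(u)=-\nabla\log p(u)=\frac{(2n+2)u}{\lambda^2-\norm u^2}.
\]
For $U\sim p$, write $s=s(U)$ and $H=Us^\top-I$. Appendix~\ref{app:moments} shows how to sample $U$ in $O(n)$ operations and verifies the following facts.

\begin{lemma}\label{lem:moments}
We have $p\le12^n/\omega_n$. For all $v,z\in\reals^n$,
\begin{gather*}
\E\ip sz^2\le90\kappa\norm z^2,\qquad
\E\norm{Hz}^2\le5n\norm z^2,\qquad
\E(\tr H)^2\le5n,\\
\E\ip v{Hz}^2\le6\norm v^2\norm z^2,\qquad
\E\ip vU^2\le\norm v^2.
\end{gather*}
If $\norm v\le\frac32$, then $\Pr(|\ip vU|>\frac12)\le1/T$.
\end{lemma}

For $z\in\reals^n$ and a Lipschitz function $w$, define
\[
\cT_zw(u)=\big(n+1+\ip{s(u)}{z-u}\big)w(u)-\ip{\nabla w(u)}{z-u}.
\]

\begin{lemma}[Weighted tangent lemma]\label{lem:tangent}
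Let $h:\reals^n\to[0,1]$ be convex on a convex body $\K'$ and equal to $1$ outside it. Let $w\ge0$ be Lipschitz with $\E w(U)=1$. Then for all $z\in\K'$,
\[
\E[h(U)\,\cT_zw(U)]\le h(z)+\E[w(U)\ind{U\notin\K'}].
\]
\end{lemma}

The proof contracts the distribution toward $z$, which is an infinitesimal form of the kernel of \citet{BEL}.

\begin{proof}
Let $\bar h=h-1$. For $\theta\in[0,1)$ and every $u$,
\[
\bar h((1-\theta)u+\theta z)\le(1-\theta)\bar h(u)+\theta\bar h(z)\ind{u\in\K'}.
\]
For $u\in\K'$ this is convexity. Otherwise the right side is zero and the left side is nonpositive. Integrate against $wp$. After a change of variables, the left side becomes
\[
(1-\theta)^{-n}\int\bar h(u)\,(wp)\Big(\frac{u-\theta z}{1-\theta}\Big)\,du.
\]
The two sides agree at $\theta=0$, so we may compare their right derivatives there. Since $wp$ is Lipschitz with compact support, dominated convergence applies and gives
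\[
\int\bar h\,\big[(n+1)wp+\ip{\nabla(wp)}{u-z}\big]\,du\le\bar h(z)\,\E[w(U)\ind{U\in\K'}].
\]
The bracket equals $p\,\cT_zw$. It also equals $wp+\operatorname{div}(wp\,(u-z))$, so its integral is $1$. Therefore
$\E[h(U)\cT_zw(U)]\le1+(h(z)-1)\E[w(U)\ind{U\in\K'}]$.
The lemma follows because $h(z)\ge0$.
\end{proof}

The weights we need are close to the affine function $w_0(u)=1+\ip vu$. Substituting $\ip sU=n+\tr H$ into the definition gives
\begin{equation}\label{eq:affine}
\cT_zw_0(U)=1+\ip sz+\ip{v}{Hz+(2-\tr H)U}-\tr H.
\end{equation}
The algorithm is designed so that the last three terms, multiplied by the observed loss, are the first-order change of a potential whose gradient is $v$.

\section{Algorithm for Adversarial Convex Bandits}\label{sec:algo}

The algorithm, shown in Figure~\ref{fig:algo}, is stated for a known horizon. It uses the parameter $a=c_0\sqrt{n\kappa}$, where $c_0\ge1$ is an absolute constant fixed in the proof of Lemma~\ref{lem:step}. Its state consists of an anchor $m\in\reals^n$, a matrix $M$ of positive determinant, and a vector $\rho$ with $\norm\rho\le\frac12$.

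\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{For} $N=4^3,4^4,\dots$, until the game ends, perform the following \emph{run}.

\smallskip
Set $(m,M,\rho)=(0,I,0)$, $Z=0$ and $\Gamma=na\sqrt{NT}$.

\smallskip
\textbf{For} $t=1,2,\dots$, as long as $Z\le\Gamma$:
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item Let $\eps_t=(16+t/N)^{-1}$ and $\eta_t=\sqrt{\eps_t}/a$. Draw $U\sim p$ and set
\[Y_t=m+M(U-20n\rho).\]
\item If $Y_t\in\K$, play $Y_t$, let $\ell$ be the feedback, and set $e=0$. Otherwise play $x_0$, set $\ell=1$, and set $e=M^\top\nu/\norm{M^\top\nu}$, where $\nu$ is the oracle's answer at $Y_t$.
\item With $U'=U+e/3$, compute
\[
g=\ell s+9e,\qquad A=\ell H+9U'e^\top,\qquad b=\ell(2-\tr H)U-9\ip eU U'.
\]
Let $(\hat g,\hat A,\hat b)$ equal $(g,A,b)$ if $\eta_t(\norm g+\norm A_F)\le\frac14$, and zero otherwise.
\item With $P=(1-\eps_t)I+\eta_t\hat A$, update in this order:
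\[
M\gets MP^{-1},\qquad m\gets m-\eta_tM(20n\hat A\rho+\hat b),\qquad\rho\gets\rho+\eta_t\hat g.
\]
\item If $\norm\rho>\frac12$, set $M\gets4M$ and $\rho\gets0$. Then, if $\log\det M>2n$, set $(m,M,\rho)\gets(0,I,0)$.
\item Add $(V_t-V_{t+1})/\eta_t$ to $Z$, where $V_t$ and $V_{t+1}$ are the values of $\log\det M$ at the start and at the end of the round.
\end{enumerate}
\end{minipage}}
\caption{The strategy for horizon $T$. The index $t$ starts from $1$ in each run.}\label{fig:algo}
\end{figure}

The vector $\rho$ accumulates gradient estimates and displaces the sampling ellipsoid from the anchor. The matrix $A$ contracts the ellipsoid in directions where it meets curvature or the boundary of $\K$, while $\eps_t$ slowly inflates it. If $\rho$ becomes large, the player has gained enough by following the gradient to pay for a larger ellipsoid. The counter $Z$ records the cost of contraction. When it exceeds the budget $\Gamma$, a new run begins with a higher learning rate.

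Step 3 ensures that $\norm{P-I}\le\frac12$ in operator norm, so $\det P>0$. Moreover, $P$ is a multiple of the identity plus a matrix of rank at most two. Hence $MP^{-1}$, $\det P$, and the rest of the round can be computed in $O(n^2)$ operations.

\begin{theorem}\label{thm:algo}
In any game of at most $T$ rounds with deviation at most $C$, the algorithm in Figure~\ref{fig:algo} has regret $O(na\sqrt{TL})$, where $L=\log(2nD+C/\sqrt T)$.
\end{theorem}

\begin{proof}
Fix a run with $N\le T$, and index rounds from its start. For $y\in\K$ and the state at the start of round $t$, define
\[
\psi_t(y)=\sqrt{n^2+\norm\zeta^2}+\ip\rho\zeta+10n\norm\rho^2,
\qquad\zeta=M^{-1}(y-m).
\]
Note that $\psi_t(y)\ge\norm\zeta/2$ and $\psi_1(y)\le2n$. Extend $f_t$ to a function $\tilde f_t$ that equals $2$ outside $\K$, so that $f_t(X_t)\le\tilde f_t(Y_t)$. Our potential is $\psi_t(y)+V_t$.

\begin{lemma}\label{lem:step}
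For every $y\in\K$ and every round of the run,
\[
\E_t\big[\psi_{t+1}(y)-\psi_t(y)+V_{t+1}-V_t\big]
\le\eta_t\big(f_t(y)-\E_t\tilde f_t(Y_t)\big)+2n\eps_t-\tfrac1{32}\eps_t\psi_t(y).
\]
\end{lemma}

This lemma and the next two are proved in Section~\ref{sec:remaining}. Put $B_t=1/\eta_t$. Since $B_t^2=a^2(16+t/N)$, we have
\begin{equation}\label{eq:B}
B_t\le\bar B:=5a\sqrt{T/N},\qquad
B_t\eps_t\le a\sqrt{N/t},\qquad
B_t-B_{t-1}\le\frac{B_t\eps_t}N\quad(t\ge2).
\end{equation}
Let $\tau$ be the length of the run, and let $Z_\tau=\sum_{t\le\tau}B_t(V_t-V_{t+1})$ be the final value of $Z$. All quantities attached to a run that never starts are taken to be zero. We always have $V_t\le2n$ and $\log\det P\le n$, so $V_t-V_{t+1}\le2n$. Hence $Z_\tau\le\Gamma+2n\bar B$.

Multiply Lemma~\ref{lem:step} by $B_t\ind{t\le\tau}$, which is known before round $t$, and sum over $t$. Summation by parts gives
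\[
\sum_{t=1}^\tau B_t(\psi_{t+1}-\psi_t)=B_\tau\psi_{\tau+1}-B_1\psi_1-\sum_{t=2}^\tau(B_t-B_{t-1})\psi_t.
\]
By \eqref{eq:B} and $N\ge64$, the negative term in the lemma cancels the last sum. What remains is at most
\[
B_1\psi_1+Z_\tau+2n\sum_{t\le T}B_t\eps_t\le2n\bar B+(\Gamma+2n\bar B)+4\Gamma\le6\Gamma.
\]
Writing $\pi_N$ for the probability that the run starts, we obtain, for every $y\in\K$,
\begin{equation}\label{eq:run}
\E\sum_{t=1}^\tau\big(\tilde f_t(Y_t)-f_t(y)\big)+\E[B_\tau\psi_{\tau+1}(y)]\le6\Gamma\pi_N.
\end{equation}

It remains to show that runs with large $N$ are unlikely to start. Choose a convex $f:\K\to[0,1]$ that comes within $1$ of the infimum defining the deviation. Set $f^\star=\inf f$ and
\[
S=\{y\in\K:f(y)\le f^\star+1/\sqrt T\},\qquad V^\star=\log(\vol(S)/\omega_n).
\]
Let $\gamma$ be the function equal to $f-f^\star$ on $\K$ and to $1$ elsewhere. Let $r_t=\E_t\gamma(Y_t)\ge0$, and let $\bar\psi_t$ be the average of $\psi_t$ over $S$. For $y\in S$, whether or not $Y_t\in\K$,
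\[
\tilde f_t(Y_t)-f_t(y)\ge\gamma(Y_t)-1/\sqrt T-\osc(f_t-f).
\]
Averaging \eqref{eq:run} over $S$ therefore gives
\begin{equation}\label{eq:Q}
\E\sum_{t=1}^\tau r_t+\E[B_\tau\bar\psi_{\tau+1}]\le Q:=6\Gamma+\sqrt T+C+1.
\end{equation}
The two quantities on the left control the volume of the ellipsoid from opposite sides.

\begin{lemma}\label{lem:volume}
We have $-V^\star\le n\log(D\sqrt T)$, and every state of the algorithm satisfies
\[
-n\log(1+4\bar\psi_t)\le V_t-V^\star\le n\log\big(48D(1+r_t\sqrt T)\big).
\]
\end{lemma}

Both bounds are logarithmic, so even a large $Q$ has little effect on the counter $Z$.

\begin{lemma}\label{lem:overflow}
We have $\Pr(Z_\tau>\Gamma)=O((L+\log N)/N)$.
\end{lemma}

Consequently $\pi_{4^k}=O(\min\{1,(L+k)4^{-k}\})$ for all $k\ge3$ up to and including the first with $4^k>T$. The rounds from the start of that run onward contribute at most $T\pi_{4^k}\le na2^k\sqrt T\,\pi_{4^k}$ to the regret. Each earlier run is covered by \eqref{eq:run}. The total regret is thus
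\[
O(na\sqrt T)\sum_{k\ge3}2^k\min\{1,(L+k)4^{-k}\}=O(na\sqrt{TL}),
\]
as one sees by splitting the sum at $4^k=L$.
\end{proof}

To deduce Theorem~\ref{thm:general}, run the algorithm with horizon $2^j$ on rounds $2^j,\dots,2^{j+1}-1$, for $j=0,1,\dots$. Up to round $T$, each block has deviation at most $C=C_T$. Its logarithmic factor is then at most $L+\frac12\log(T/2^j)$, and its value of $\kappa$ is at most $\min\{n,\log(eT)\}$. Summing over $2^j\le T$ gives \eqref{eq:general}.

\subsection{Remaining Proofs}\label{sec:remaining}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We condition on the past and drop the index $t$ from $\eps,\eta,Y$ and $\E$. In this proof, hidden constants do not depend on $c_0$. Define
\[
q=\sqrt{n^2+\norm\zeta^2},\qquad v=\zeta/q+\rho,\qquad z=\zeta+20n\rho.
\]
None of these depends on $U$. They satisfy $q\ge n$, $\norm v\le\frac32$, $\norm z\le11q$ and $\psi_t(y)\le4q$. Since $y-Y=M(z-U)$, we also have $\ip e{z-U}\le0$. The first-order change in the potential will be governed by
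\begin{align}
\Lambda&:=\ip gz+\ip v{Az+b}-\tr A\notag\\
&\phantom{:}=\ell\,\big(\cT_zw_0(U)-1\big)+9\ip e{z-U}\big(1+\ip v{U'}\big)-3\norm e^2,\label{eq:Lambda}
\end{align}
where the second line uses \eqref{eq:affine}. Recall that $\E[\ell^2\mid U]\le2$, $\norm e\le1$ and $\norm U,\norm{U'}\le\sqrt n$. Applying Lemma~\ref{lem:moments} term by term, with \eqref{eq:affine} and \eqref{eq:Lambda} for the last bound, gives
\begin{equation}\label{eq:mom}
\begin{aligned}
\E\norm g^2&=O(n\kappa),&\qquad\E\norm A_F^2&=O(n^2),\\
\E\norm{Az+b}^2&=O(nq^2),&\E\Lambda^2&=O(\kappa q^2).
\end{aligned}
\end{equation}

\paragraph{Step 1:} We bound $\E\Lambda$. Let $\K'$ be the preimage of $\K$ under the map $u\mapsto m+M(u-20n\rho)$. Let $h$ be the composition of $f_t$ with this map on $\K'$, and let $h=1$ elsewhere. Then $h(z)=f_t(y)$ and $\E[\ell\mid U]=h(U)$. With $\beta=\Pr(Y\notin\K)=\E\norm e^2$, we have $\E\tilde f_t(Y)=\E h(U)+\beta$.

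Let $w$ be $w_0$ clipped to $[\frac12,\frac32]$. By the symmetry of $U$, $\E w(U)=1$. Lemma~\ref{lem:tangent} gives
\[
\E[h(U)\cT_zw(U)]\le f_t(y)+\tfrac32\beta.
\]
The two weights differ only on the event $\cB=\{|\ip vU|>\frac12\}$, which has probability at most $1/T$. Almost surely,
\[
|\cT_z(w_0-w)(U)|\le\mathbf 1_{\cB}\Big(\sqrt n\,\big|1-\tr H+\ip sz\big|+\tfrac32\norm{z-U}\Big).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:moments}, this has expectation $O(q\sqrt{n\kappa/T})$.

Outside $\cB$ we have $1+\ip v{U'}\ge1-\frac12-\frac12=0$, so the middle term of \eqref{eq:Lambda} is nonpositive. On $\cB$ it is $O(q\sqrt n)$. The last term of \eqref{eq:Lambda} has expectation $-3\beta$. Since $\frac32\beta-3\beta\le-\beta$, we conclude that
\begin{equation}\label{eq:first}
\E\Lambda\le f_t(y)-\E\tilde f_t(Y)+O\big(q\sqrt{n\kappa/T}\big).
\end{equation}

Define $\hat\Lambda$ like $\Lambda$, but from $(\hat g,\hat A,\hat b)$. The truncation rule gives $|\hat\Lambda-\Lambda|\le4\eta(\norm g+\norm A_F)|\Lambda|$. By Cauchy--Schwarz, \eqref{eq:mom} and $1\le\kappa\le n$,
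\begin{equation}\label{eq:trunc}
\E|\hat\Lambda-\Lambda|=O(\eta n\kappa q).
\end{equation}

\paragraph{Step 2:} We bound the effect of the update in line 4 of Figure~\ref{fig:algo}. It replaces $\zeta$ by $P\zeta+\eta(20n\hat A\rho+\hat b)=\zeta+\delta$, where
\[
\delta=-\eps\zeta+\eta(\hat Az+\hat b).
\]
Concavity of the square root gives
\[
\sqrt{n^2+\norm{\zeta+\delta}^2}\le q+\frac{\ip\zeta\delta}q+\frac{\norm\delta^2}{2q}.
\]
Also $|\tr(P-I)^j|\le2^{2-j}\norm{P-I}_F^2$ for $j\ge2$, so the power series of the logarithm gives
\[
-\log\det P\le n\eps-\eta\tr\hat A+\norm{P-I}_F^2.
\]
The other two terms of $\psi$ are expanded exactly. The potential thus increases by at most
\[
\eta\hat\Lambda+\eps(n-\ip v\zeta)+\mathcal R,\qquad
\mathcal R=\frac{\norm\delta^2}{2q}+\eta\ip{\hat g}\delta+10n\eta^2\norm{\hat g}^2+\norm{P-I}_F^2.
\]
Here $\ip v\zeta\ge q-n^2/q-q/2\ge q/2-n$. Using $\eta\ip{\hat g}\delta\le\norm\delta^2/(2q)+q\eta^2\norm g^2/2$, we get
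\[
\mathcal R\le4\eps^2q+\eta^2\Big(\frac2q\norm{Az+b}^2+11q\norm g^2+2\norm A_F^2\Big).
\]
As $\eps\le\frac1{16}$, \eqref{eq:mom} yields $\E\mathcal R\le\eps q/4+O(\eta^2n\kappa q)$.

Now $\eta^2n\kappa=\eps/c_0^2$, and $\eps\ge N/(17T)\ge1/T$. Together with \eqref{eq:first} and \eqref{eq:trunc}, this bounds the expected increase by
\[
\eta\big(f_t(y)-\E\tilde f_t(Y)\big)+2n\eps-\frac{\eps q}4+O\Big(\frac{\eps q}{c_0}\Big).
\]
Fix $c_0$ so that the last term is at most $\eps q/8$. Since $\psi_t(y)\le4q$, we have the bound claimed in the lemma.

\paragraph{Step 3:} We check that line 5 never increases the potential. Let $\zeta,\rho$ now denote the values after line 4, so that $\norm\rho\le\frac34$. If $\norm\rho>\frac12$, then $\psi$ is at least $\norm\zeta/4+5n/2$. The first operation in line 5 makes $\psi$ at most $\norm\zeta/4+n$, and adds $n\log4<3n/2$ to $\log\det M$. The second operation occurs only when the potential exceeds $2n$, and it makes the potential at most $2n$.

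Finally, $V_t$ has bounded increments, and the new value of $q$ has conditional mean $O(q)$ by \eqref{eq:mom}. The potentials are therefore integrable in every round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Contract a sublevel set of $f$ toward points whose values tend to $f^\star$. By convexity, for $\theta\ge1/\sqrt T$,
\begin{equation}\label{eq:growth}
\vol\{y\in\K:f(y)\le f^\star+\theta\}\le(\theta\sqrt T)^n\vol(S).
\end{equation}
The choice $\theta=1$ gives $-V^\star\le n\log(D\sqrt T)$.

The set $M^{-1}(S-m)$ has volume $\omega_n\exp(V^\star-V_t)$. Among sets of a given volume, the centered ball has the smallest average norm, and that average is at least half its radius. Since $\psi_t\ge\norm\zeta/2$, we get $\bar\psi_t\ge\frac14\exp((V^\star-V_t)/n)$. This proves the lower bound.

For the upper bound, suppose first that $r_t<\frac12$. The set $\{\gamma\le2r_t\}$ lies in $\K$, and by Markov's inequality it contains $Y_t$ with conditional probability at least $\frac12$. By Lemma~\ref{lem:moments}, the conditional density of $Y_t$ is at most $12^n\exp(-V_t)/\omega_n$. So \eqref{eq:growth} gives
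\[
\tfrac12\le12^n(1+2r_t\sqrt T)^n\exp(V^\star-V_t),
\]
which implies the claim. If $r_t\ge\frac12$, we use $V_t\le2n$ instead:
\[
V_t-V^\star\le2n+n\log(D\sqrt T)\le n\log(48Dr_t\sqrt T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overflow}]
If the run starts, then $V_1=0$, and summation by parts gives
\[
Z_\tau=-B_1V^\star+\sum_{t=2}^\tau(B_t-B_{t-1})(V_t-V^\star)+B_\tau(V^\star-V_{\tau+1}).
\]
By Lemma~\ref{lem:volume}, \eqref{eq:B} and $B_1\le5a$,
\begin{equation}\label{eq:three}
\frac{(Z_\tau)_+}n\le5a\log(D\sqrt T)
+\frac a{\sqrt N}\sum_{t=1}^\tau\frac{\log\big(48D(1+r_t\sqrt T)\big)}{\sqrt t}
+B_\tau\log(1+4\bar\psi_{\tau+1}).
\end{equation}
We bound the three terms in turn. The first is at most $5a\sqrt{T/N}\log(DN)$, because $\log\sqrt{T/N}\le\sqrt{T/N}$ and $64\le N\le T$.

For the second, use $\log(1+x)\le\log(1+u)+x/u$ with $x=r_t\sqrt T$ and $u=Q/\sqrt t$. This gives
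\[
\frac{\log(1+r_t\sqrt T)}{\sqrt t}\le\frac{\log(1+Q/\sqrt T)+\frac12\log(T/t)}{\sqrt t}+\frac{r_t\sqrt T}Q.
\]
We have $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1/2}\log(T/t)\le4\sqrt T$. By \eqref{eq:Q}, the second term of \eqref{eq:three} then has expectation at most
\[
a\sqrt{T/N}\,\Big(2\log\big(48D(1+Q/\sqrt T)\big)+3\Big).
\]

For the third, note that $B\log(1+x/B)$ is increasing in $B$, and increasing and concave in $x$. Apply this with $x=4B_\tau\bar\psi_{\tau+1}$. By Jensen's inequality and \eqref{eq:Q}, the third term has expectation at most
\[
\bar B\log(1+4Q/\bar B)\le5a\sqrt{T/N}\log\big(1+Q\sqrt{N/T}\big).
\]

Since $Q/\sqrt T\le6na\sqrt N+2+C/\sqrt T$ and $a=O(n)$, the logarithms in these three bounds are $O(L+\log N)$. Hence $\E(Z_\tau)_+=O(na\sqrt{T/N}\,(L+\log N))$. Markov's inequality at level $\Gamma=na\sqrt{NT}$ completes the proof.
\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

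In every fixed dimension, one strategy attains the optimal order of regret at all levels of deviation, with a cost per round that does not grow with the horizon. We do not claim that its dependence on the dimension is optimal. The factor $\sqrt\kappa$ in \eqref{eq:general} comes from keeping the weight $1+\ip vU$ positive with high probability. We do not know whether an algorithm of comparable cost can avoid it.

Our bounds hold in expectation against each fixed comparator. It would be interesting to obtain the same rates with high probability, against the best point in hindsight for an adaptive adversary.

One may also ask whether $C_T$ can be replaced by the smaller quantity
$\inf_f\max_{t\le T}\osc\big(\sum_{i\le t}(f_i-f)\big)$,
which allows cancellation between rounds. That would give regret $O(\sqrt T)$ for periodic sequences as well.

\appendix

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

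We pose $k$ two-point testing problems at successively finer scales. Let $k$ be the largest positive integer with $64^k\le C/\sqrt T$, or $k=1$ if there is none. Then $k=\Omega(\log(2+C/\sqrt T))$. Set $\tau=\lfloor T/k\rfloor$ and $\Delta=1/(8\pi\sqrt\tau)$. If $k\ge2$, then $8^k\le T^{1/4}$ and $\tau\ge T/(2k)\ge\sqrt T$. So in all cases $8^k\Delta\le\frac12$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_k$, and put $y_0=\frac12$ and $y_j=y_{j-1}+\sigma_j8^{-j}$. Divide the first $k\tau$ rounds into $k$ phases of length $\tau$. In phase $j$, let
\[
f_t(x)=\theta_t+8^j\Delta\,|x-y_j|,
\]
where the $\theta_t$ are independent with density $\varphi(x)=4\sin^2(2\pi x)$ on $[0,\frac12]$. Any remaining losses are zero. These functions are convex, take values in $[0,1]$, and are drawn before the game. The feedback is exact. If $k=1$, then $C_T=0$. Otherwise, comparison with $f=0$ gives $C_T\le\tau\Delta\sum_{j\le k}8^j\le8^k\sqrt T\le C$.

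Fix a phase $j$, and condition on the player's randomness and on everything in the earlier phases. Changing $\sigma_j$ shifts the loss at every point by at most $2\Delta$. Since $\int((\sqrt\varphi)')^2=4\pi^2$, for $|u|\le2\Delta$ we have
\[
\int\sqrt{\varphi(x)\varphi(x-u)}\,dx=1-\frac12\int\big(\sqrt{\varphi(x)}-\sqrt{\varphi(x-u)}\big)^2dx\ge1-8\pi^2\Delta^2.
\]
Integrate out the observations of the phase from last to first. Their two possible laws have Hellinger affinity at least $(1-8\pi^2\Delta^2)^\tau\ge\frac78$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}\le\frac12$.

It follows that in each round of the phase, $\sigma_j(X_t-y_{j-1})\le0$ with probability at least $\frac14$. On this event $f_t(X_t)\ge\theta_t+\Delta$. On the other hand, $|y_k-y_j|\le8^{-j}/7$, so $f_t(y_k)\le\theta_t+\Delta/7$. The expected regret is thus at least
\[
k\tau\Delta\Big(\frac14-\frac17\Big)=\Omega(\sqrt{kT}).
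\]
Some realization of the losses attains this bound. \qed

\section{Properties of the Sampling Distribution}\label{app:moments}

Here we prove Lemma~\ref{lem:moments}. Let $G\sim\mathcal N(0,I_n)$ and $W\sim\chi^2_{2n+4}$ be independent, and put $U=\lambda G/\sqrt{\norm G^2+W}$. Then $U/\lambda$ consists of $n$ coordinates of a uniform unit vector in $\reals^{3n+4}$, so $U$ has density $p$. In particular, $\E\ip vU^2=\lambda^2\norm v^2/(3n+4)\le\norm v^2$.

The variable $J=(2n+2)/W$ has $\E J=1$ and $\E J^2=1+1/n$. Substitution gives
\[
H=JGG^\top-I,\qquad\lambda^2\norm s^2=J^2\norm G^4+(2n+2)J\norm G^2.
\]
The Gaussian moments $\E\norm G^4=n(n+2)$ and $\E[\norm G^2GG^\top]=(n+2)I$ now yield
\[
\E H^2=(n+2+2/n)I,\qquad\E(\tr H)^2=3n+2,\qquad\E\norm s^2=\frac{(n+1)(3n+2)}{\lambda^2}\le90n\kappa.
\]
Rotational invariance turns the last bound into the bound on $\E\ip sz^2$. Since $\E H=0$,
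\[
\E\ip v{Hz}^2\le\E J^2\cdot\E[\ip vG^2\ip zG^2]\le6\norm v^2\norm z^2.
\]

The even moments of a coordinate of a uniform unit vector in $\reals^d$ are at most those of $\mathcal N(0,1/d)$. By Chernoff's bound, its absolute value exceeds $u$ with probability at most $2\exp(-du^2/2)$. For $\norm v\le\frac32$, the event $|\ip vU|>\frac12$ requires such a coordinate, with $d=3n+4$, to exceed $1/(3\lambda)=\sqrt{\kappa/n}$ in absolute value. This is impossible if $\kappa=n$. Otherwise it has probability at most $2(eT)^{-3/2}\le1/T$.

Finally, $p\ge(3/4)^{2n}\max p$ on the ball of radius $\lambda/2\ge1/6$. Hence $\omega_n\max p\le(32/3)^n\le12^n$. \qed

\section{Losses in Random Order}\label{app:order}

Here we prove Corollary~\ref{cor:order}. Let $F_1,\dots,F_T$ be a uniformly random ordering of the given functions $h_1,\dots,h_T$, and let $f$ be their average. Include $F_1,\dots,F_t$ in $\cH_t$, and set $f_t=\E_tF_t$. This is an instance of the model of Section~\ref{sec:setting}, with noise $F_t(X_t)-f_t(X_t)$ and with the same expected regret. The function $f_t$ is the average of $j=T-t+1$ of the $h_i$, sampled without replacement. It suffices to show that $\E\norm{f_t-f}_\infty=O(j^{-1/2})$, since then $C_T=O(\sqrt T)$.

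We use two classical facts \citep[see][]{VW}. The first is Hoeffding's comparison: a convex function of the sum of a sample from a finite collection of vectors has no larger expectation without replacement than with replacement. So we may sample with replacement. The second is the Dvoretzky--Kiefer--Wolfowitz bound: the empirical distribution function of $j$ independent samples has expected uniform error $O(j^{-1/2})$.

Write $h_i(x)=1-\int_0^1\ind{h_i(x)\le u}\,du$, and fix $u$. The set $\{h_i\le u\}$ is an interval, so its indicator is $\mathbf 1_{I_i}-\mathbf 1_{I_i'}$ for two right half-lines $I_i,I_i'$, possibly empty. The sets $\{i:x\in I_i\}$ increase with $x$, so they are initial segments of one ordering of the indices. The same holds for the $I_i'$. By the second fact, the sample average of $\ind{h_i(x)\le u}$ has expected error $O(j^{-1/2})$ in the supremum norm over $x$. Integrating over $u$ completes the proof. \qed

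\end{document}
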